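# Greedy Proofs of the Logarithmic Bounds for General Covering Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covering integer program asks for a nonnegative integer vector $x$ that minimizes $c^Tx$ subject to $Ax\ge b$ and $x\le d$, where all data are nonnegative rationals. Let $A$ have $m$ rows and at most $\alpha$ nonzero entries per column. Kolliopoulos and Young proved two theorems about this problem, and we give a short deterministic proof of each.

(i) *Suppose the upper bounds may be relaxed to $\lceil(1+\varepsilon)d\rceil$, where $0<\varepsilon\le1$.* Normalize so that $A_{ij}\le b_i$, and let $W$ be the width. A greedy rounding achieves cost $O((1+\log(\alpha)/W)/\varepsilon)$ times the standard LP optimum.

(ii) *Suppose the upper bounds must be respected.* A greedy algorithm has approximation ratio $2H_m$, and a weighted version of it has ratio $2(1+\ln2\alpha)$. This gives their main theorem without solving any linear program, and answers their question about a greedy algorithm.

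Neither proof uses probability or an earlier approximation theorem.

## 1. Introduction

We give elementary proofs of the logarithmic approximation bounds for covering integer programs with upper bounds on the variables. We begin with the definitions.

**Definition 1.1** *A* covering integer program (CIP) *$\mathcal P=(A,b,c,d)$ consists of a nonnegative rational $m\times n$ matrix $A$ and nonnegative rational vectors $b,c,d$. The task is to minimize $c^Tx$ over $x\in\mathbb Z_+^n$ with $Ax\ge b$ and $x\le d$. The inequalities $x\le d$ are the* multiplicity constraints. *The* dilation *$\alpha\ge1$ is the largest number of nonzero entries in a column of $A$.*

**Definition 1.2** *The* standard relaxation *of $\mathcal P$ replaces each $A_{ij}$ by $\min\{A_{ij},b_i\}$ and drops integrality. Its optimum is $y_*$. Its* width *$W\ge1$ is the least ratio $b_i/A_{ij}$ over the nonzero entries after this replacement. A $(\rho,l)$-*approximate solution *is an $x\in\mathbb Z_+^n$ with $Ax\ge b$, $x\le\lceil ld\rceil$ and $c^Tx\le\rho y_*$.*

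**Background.** Set Cover is a CIP. The greedy algorithm approximates it within $H_m=1+\frac12+\dots+\frac1m$ [6], and a ratio of $o(\log m)$ is impossible unless P = NP [13]. Dobson [7] extended the greedy algorithm to CIPs, but his ratio depends on the magnitude of the coefficients. The standard relaxation has unbounded integrality gap even for one row. Carr, Fleischer, Leung and Phillips [3] strengthened it with exponentially many *knapsack cover* (KC) inequalities, obtaining the relaxation LP-KC.

Kolliopoulos and Young [9] proved two results.

- For every $\varepsilon>0$, an $\bigl(O(\max\{1,\varepsilon^{-2}\}(1+\log(\alpha)/W)),\,1+\varepsilon\bigr)$-approximate solution can be found in polynomial time.
- CIPs have an $O(1+\log\alpha)$-approximation algorithm that respects the multiplicity constraints. The same bound holds for the integrality gap of LP-KC.

For the second result they run the ellipsoid method on LP-KC, fix the large variables, and round the others at random. The dependence on $\alpha$ in both results comes from Srinivasan's extension of the Local Lemma [14].

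Chen, Harris and Srinivasan [5] improved the second ratio to $\ln\alpha+O(\log\log\alpha)$ by partial resampling. The simplest earlier proof we know is that of Chekuri and Quanrud [4], with ratio $\ln\alpha+\ln\ln\alpha+O(1)$. It solves LP-KC approximately, fixes the large variables, and rounds the rest using a Chernoff bound. It then repairs the violated rows with a knapsack algorithm and derandomizes by conditional expectations. The following question appears in [9] and again in the journal version [10].

**Question:** Can a greedy algorithm approximate general CIPs within $O(\log m)$?

**Our results.** Section 2 proves the first result of [9] by a greedy rounding, with cost factor $(9+4\ln(\alpha)/W)/\varepsilon$ for $0<\varepsilon\le1$. Section 3 notes a consequence for packing constraints.

Section 4, which is independent of Sections 2 and 3, proves the main result and answers the question. Every unsatisfied row makes rising offers for the variables. A variable is bought when the offers meet its cost, and a satisfied row withdraws its offers. Two observations give the ratio $2H_m$:

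- A row pays at most twice the time for which it stays unsatisfied.
- At time $t$, at most $\mathrm{OPT}/t$ rows are unsatisfied.

Letting the rows bid at different speeds gives the ratio $2(1+\ln2\alpha)$. Both ratios also hold against LP-KC when $d$ is integral.

The gain is in simplicity. The leading constant in [4, 5] is 1, where ours is 2. For large $W$ and small $\varepsilon$, the bicriteria bounds of [5, 10] are also sharper than ours.

Several ingredients have earlier sources. For one row and 0/1 variables, the algorithm of Section 4 is the primal-dual knapsack algorithm of Carnes and Shmoys [2], and Lemma 4.2 adapts their analysis. Aarts et al. [1] use that algorithm row by row for cost sharing. Withdrawal of offers occurs in the facility location algorithm of Jain et al. [8], and on Set Cover our unweighted algorithm is Chvátal's [6]. Measuring a row by the cost of satisfying it alone comes from alteration arguments such as [4]. The exponentially decaying weights of Section 2 follow [12, 15]. To our knowledge, the combination in Section 4 and its logarithmic analysis are new. The greedy algorithm of [11], for example, has a ratio equal to the largest number of variables in a row.

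**Preliminaries.** Let $N_i=\{j:A_{ij}>0\}$. Each variable lies in at most $\alpha$ of these sets. Our algorithms maintain an integer vector $x$ that only increases. Row $i$ is *open* while $(Ax)_i<b_i$, and *closed* afterwards. Splitting the range of integration at $u=C/K$ shows that, for positive $a,K,C$ with $aK\ge C$,

$$\int_0^a\min\{K,\,C/u\}\,du=C\Bigl(1+\ln\frac{aK}{C}\Bigr).\tag{1}$$

## 2. A Greedy Rounding Argument

As in Definition 1.2, assume $A_{ij}\le b_i$. Discard rows with $b_i=0$, and scale the others so that $b_i=W$. Then every $A_{ij}$ lies in $[0,1]$. Let $\bar x\ge0$ be a rational vector with $A\bar x\ge b$, and let $0<\varepsilon\le1$.

The algorithm scales $\bar x$ up, rounds it down, and then rounds coordinates up one at a time.

ALGORITHM GREEDY_ROUND $(\mathcal P,\bar x,\varepsilon)$

STEP 0: Let $x':=(1+\varepsilon)\bar x$. Set $x_j:=\lfloor x'_j\rfloor$ if $c_j>0$, and $x_j:=\lceil x'_j\rceil$ if $c_j=0$. For each row let $w_i:=\sum_{j\in N_i}c_jx'_j$ and $\varphi_i:=w_i$.

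STEP 1: If no row is open, return $x$. Otherwise let $J:=\{j:x_j<x'_j\}$ and $g_j:=\sum_{i\text{ open}}A_{ij}\varphi_i$. Choose $k\in J$ maximizing $g_k/c_k$.

STEP 2: Increase $x_k$ by 1, multiply each $\varphi_i$ by $1-A_{ik}/2$, and go to Step 1.

**Lemma 2.1** *In Step 1, every open row $i$ satisfies*

$$\sum_{j\in J}A_{ij}x'_j\ge\varepsilon W\qquad\text{and}\qquad\varphi_i\ge2^{-W}w_i>0.$$

*Proof.* We have $(Ax')_i\ge(1+\varepsilon)W$. Variables outside $J$ have $x'_j\le x_j$, so they contribute less than $W$ to this sum. This proves the first inequality. It follows that $J$ meets $N_i$, and so $w_i>0$, because $c_jx'_j>0$ on $J$.

The coefficients $A_{ik}$ of the variables chosen so far sum to less than $W$. Since $1-a/2\ge2^{-a}$ for $a\in[0,1]$, we get $\varphi_i\ge2^{-W}w_i$. ∎

In particular, $J$ is nonempty while a row is open. Write $C=c^Tx'$ and $\Phi=\sum_{i\text{ open}}\varphi_i$.

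**Lemma 2.2** *The ratio $\gamma=g_k/c_k$ chosen in Step 1 is positive, and*

$$\frac1\gamma\le\frac1{\varepsilon W}\min\{2^W,\,C/\Phi\}.$$

*Proof.* We have $g_j\le\gamma c_j$ for all $j\in J$. Multiply the first inequality of Lemma 2.1 by $\varphi_i$ and sum over the open rows:

$$\varepsilon W\Phi\le\sum_{j\in J}g_jx'_j\le\gamma C.$$

For a single open row $i$, the same reasoning gives

$$\varepsilon W\varphi_i\le\sum_{j\in J\cap N_i}g_jx'_j\le\gamma w_i\le\gamma2^W\varphi_i.\qquad∎$$

**Theorem 2.1** *Suppose $A_{ij}\le b_i$ for all $i,j$. Given a rational $\bar x\ge0$ with $A\bar x\ge b$ and a rational $0<\varepsilon\le1$,* GREEDY_ROUND *finds in polynomial time an $\hat x\in\mathbb Z_+^n$ with*

$$A\hat x\ge b,\qquad\hat x\le\lceil(1+\varepsilon)\bar x\rceil,\qquad c^T\hat x\le\frac1\varepsilon\Bigl(9+\frac{4\ln\alpha}{W}\Bigr)c^T\bar x.$$

*Proof.* A chosen variable leaves $J$. Hence there are at most $n$ iterations, all numbers have polynomial size, and $\hat x\le\lceil x'\rceil$. No row is open at the end.

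Step 0 costs at most $C$. An iteration lowers $\Phi$ to a value $\Phi'\le\Phi-g_k/2$. By Lemma 2.2, its cost is

$$c_k=\frac{g_k}{\gamma}\le\frac{2(\Phi-\Phi')}{\gamma}\le\frac2{\varepsilon W}\int_{\Phi'}^{\Phi}\min\{2^W,\,C/u\}\,du.$$

Initially $\Phi\le\sum_iw_i\le\alpha C$. By (1), all iterations together cost at most

$$\frac{2C}{\varepsilon W}\,(1+\ln\alpha+W\ln2).$$

The claim follows from $C\le2c^T\bar x$, $W\ge1$ and $2+4+4\ln2<9$. ∎

Taking $\bar x$ optimal for the standard relaxation gives Theorems 2.1 and 2.4 of [9]. For $\varepsilon>1$, run the algorithm with $\varepsilon=1$.

**Corollary 2.1** *If the standard relaxation is feasible, then for every $\varepsilon>0$ a $\bigl(\max\{1,1/\varepsilon\}(9+4\ln(\alpha)/W),\,1+\varepsilon\bigr)$-approximate solution can be found in deterministic polynomial time.*

If $d$ is integral and $\Delta=\max_jd_j\ge1$, the choice $\varepsilon=1/\Delta$ gives $\hat x_j\le d_j+1$ for all $j$, at cost $O(\Delta(1+\log(\alpha)/W))\,y_*$.

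## 3. Additional packing constraints

Suppose $x\le d$ is replaced by $Bx\le d$ for a nonnegative matrix $B$ with row sums $T_l$. Apply Theorem 2.1 to an optimal solution of the resulting relaxation. Since $\hat x_j\le(1+\varepsilon)\bar x_j+1$, we obtain the following.

**Corollary 3.1** *If this relaxation is feasible and $0<\varepsilon\le1$, one can find in polynomial time an $\hat x\in\mathbb Z_+^n$ with $A\hat x\ge b$ and $(B\hat x)_l\le(1+\varepsilon)d_l+T_l$ for all $l$. Its cost is at most $(9+4\ln(\alpha)/W)/\varepsilon$ times the fractional optimum.*

The additive term $T_l$ is the one in [10]. Theorem 3.1 of [9] states a smaller term, which we do not claim. Indeed, the system $x_1+\dots+x_k\ge1$, $Kx_j\le K/k$ for all $j$, is fractionally feasible. Yet every integer cover gives some packing row a value of at least $K=T_l$, however large $k$ and $K$ are.

## 4. A greedy approximation of the integral optimum

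We now respect the multiplicity constraints. Replace $d$ by $\lfloor d\rfloor$, and assume that the program is feasible, that is, $Ad\ge b$.

For a set $F$ of variables, let $b_i(F)=b_i-\sum_{j\in F}A_{ij}d_j$. Whenever $b_i(F)>0$, put

$$a_{ij}(F)=\min\{1,\,A_{ij}/b_i(F)\}.$$

**Definition 4.1** *The* KC inequalities *[3] of row $i$ are*

$$\sum_{j\notin F}a_{ij}(F)\,y_j\ge1\qquad\text{for all }F\text{ with }b_i(F)>0.\tag{2}$$

*LP-KC minimizes $c^Ty$ subject to $Ay\ge b$, $0\le y\le d$ and the KC inequalities of all rows.*

**Lemma 4.1** *An integer vector $y$ with $0\le y\le d$ and $(Ay)_i\ge b_i$ satisfies the KC inequalities of row $i$.*

*Proof.* If some $j\notin F$ has $y_j\ge1$ and $a_{ij}(F)=1$, that term suffices. Otherwise the left side of (2) equals $\sum_{j\notin F}A_{ij}y_j/b_i(F)$, which is at least 1 because $y\le d$. ∎

Fix every variable of cost zero at its upper bound, and delete the rows that are then satisfied. The KC inequalities of the remaining program are among those of the original one, and neither $m$ nor $\alpha$ grows. So we may assume that all $b_i$ and $c_j$ are positive.

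The algorithm takes a weight $w_i>0$ for each row. It keeps a clock $t$ and an *offer* $p_{ij}$ from row $i$ for one unit of variable $j$.

ALGORITHM RISING_OFFERS $(\mathcal P,w)$

STEP 0: Set $x:=0$, $p:=0$ and $t:=0$.

STEP 1: If no row is open, return $x$. Otherwise let $F:=\{j:x_j=d_j\}$. Advance the clock, raising $p_{ij}$ at rate $w_i\,a_{ij}(F)$ for all open $i$ and all $j\notin F$. Stop, possibly at once, when some $k\notin F$ has $\sum_{i\text{ open}}p_{ik}=c_k$.

STEP 2: Buy units of variable $k$, increasing $x_k$, until $x_k=d_k$ or some open row closes. Go to Step 1.

An open row has $b_i(F)\ge b_i-(Ax)_i>0$, so its rates are defined. By feasibility at least one of them is positive, so Step 1 ends. Each pass enlarges $F$ or closes a row. The algorithm therefore returns a feasible solution $\hat x$ after at most $m+n$ passes.

Closed rows drop out of the sums in Step 1, so at all times

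$$\sum_{i\text{ open}}p_{ij}\le c_j\qquad\text{for every }j.\tag{3}$$

Let $t_i$ be the time at which row $i$ closes. The next two lemmas bound the cost by these times, and the times by the optimum.

**Lemma 4.2** $\;c^T\hat x\le2\sum_iw_it_i$.

*Proof.* Pay for each unit of a variable $k$ by charging $p_{ik}$ to every row $i$ that is open just before the purchase. These charges sum to $c_k$.

Fix a row $i$. Let $q_j$ be the number of units of $j$ bought up to and including the unit that closes $i$. Offers never decrease, so the total charge to $i$ is at most the final value of $\sum_jq_jp_{ij}$. This quantity starts at 0, and grows only while $i$ is open, at rate

$$w_i\sum_{j\notin F}q_j\,a_{ij}(F).$$

It suffices to show that the last sum is at most 2 for each set $F$ used while $i$ is open.

Just before the closing unit is bought, the variables of $F$ are at their upper bounds and $(Ax)_i<b_i$. So the units outside $F$ bought before the closing unit have total coefficient less than $b_i(F)$ in row $i$. They contribute less than 1 to the sum. The closing unit contributes at most 1. ∎

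**Lemma 4.3** *Let $t>0$, and let $I$ be a set of rows with $t_i\ge t$ for all $i\in I$. If $y\ge0$ satisfies the KC inequalities of these rows, then $t\sum_{i\in I}w_i\le c^Ty$.*

*Proof.* By (2), the quantity $\sum_jp_{ij}y_j$ grows at rate at least $w_i$ while row $i\in I$ is open. When the clock first reaches $t$, all rows of $I$ are still open. At that moment (3) gives

$$t\sum_{i\in I}w_i\le\sum_jy_j\sum_{i\in I}p_{ij}\le c^Ty.\qquad∎$$

**Theorem 4.1** *With all $w_i=1$, the output satisfies $c^T\hat x\le2H_m\,c^Ty$ for every $y\ge0$ that satisfies the KC inequalities.*

*Proof.* Number the rows so that $t_1\ge\dots\ge t_m$. Lemma 4.3 with $I=\{1,\dots,i\}$ gives $t_i\le c^Ty/i$. Now apply Lemma 4.2. ∎

By Lemma 4.1 we may take $y$ to be an optimal integer solution. This proves the $O(\log m)$ bound.

**A guarantee in terms of the dilation.** For each row $i$, run the algorithm on that row alone, with weight 1, and call the output $x^{(i)}$.

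**Theorem 4.2** *With $w_i=c^Tx^{(i)}$, the output satisfies $c^T\hat x\le2(1+\ln2\alpha)\,c^Ty$ for every $y\ge0$ that satisfies the KC inequalities.*

*Proof.* The weights are positive because $b$ and $c$ are. Put $C=c^Ty$.

The KC inequalities of row $i$ involve only the variables in $N_i$. Theorem 4.1 with $m=1$, applied to $y$ with its other coordinates set to zero, gives $w_i\le2\sum_{j\in N_i}c_jy_j$. Hence $\sum_iw_i\le2\alpha C$.

By Lemma 4.1, we may apply Lemma 4.3 to $I=\{i\}$ and the vector $x^{(i)}$. This gives $t_iw_i\le w_i$, so $t_i\le1$. Using Lemma 4.3 for $y$, and then (1),

$$\sum_iw_it_i=\int_0^1\sum_{i:\,t_i\ge t}w_i\,dt\le\int_0^1\min\{2\alpha C,\,C/t\}\,dt=C(1+\ln2\alpha).$$

Lemma 4.2 completes the proof. ∎

**Running time.** A pass takes $O(mn)$ arithmetic operations, since the number of units bought in Step 2 is found with one division per row. The rates depend only on the input, $w$ and $F$, so they have polynomial bit length.

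The positive durations of Step 1 solve a nonsingular triangular linear system. It has one equation $\sum_{i\text{ open}}p_{ik}=c_k$ for each such pass, and its coefficients are sums of rates. By Cramer's rule the durations, and hence the offers, have polynomial bit length too.

Taking the better of the two outputs gives Corollaries 4.1–4.3 of [9].

**Corollary 4.1** *For every feasible CIP one can compute, in deterministic polynomial time, an integer solution that meets all covering and multiplicity constraints and costs at most $2\min\{H_m,\,1+\ln2\alpha\}$ times the optimum. For integral $d$, the same factor bounds the integrality gap of LP-KC.*

**Remark 4.1** The introduction of [9] announces the ratio $O(1+\log(m)/W)$ for this problem, while its Section 4 proves the width-free bounds recovered above. The announced ratio is impossible unless P = NP. Take a Set Cover instance, raise every $b_i$ to $m$, and add an all-ones column with cost 0 and upper bound $m-1$. The resulting CIP has width $m$ and is equivalent to the original instance. That ratio would therefore approximate Set Cover within a constant, which is NP-hard [13].

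## 5. Open questions

The factor 2 in Lemma 4.2 comes from the unit that closes a row. Can an algorithm that solves no linear program reach the ratio $(1+o(1))\ln\alpha$ of [4, 5]? Can RISING_OFFERS be implemented, perhaps approximately, in nearly linear time? Finally, can a rounding as short as that of Section 2 match the bounds of [5] for large width?

## References

[1] S. Aarts, J. Dentes, M. Wu, and D. Shmoys. Bounding the price-of-fair-sharing using knapsack-cover constraints to guide near-optimal cost-recovery algorithms. arXiv:2309.16914, 2023.

[2] T. Carnes and D. B. Shmoys. Primal-dual schema for capacitated covering problems. *Mathematical Programming*, 153:289–308, 2015.

[3] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. 11th SODA*, 2000.

[4] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *Proc. 30th SODA*, 2019. arXiv:1807.11538.

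[5] A. Chen, D. G. Harris, and A. Srinivasan. Partial resampling to approximate covering integer programs. arXiv:1507.07402. Preliminary version in *Proc. 27th SODA*, 2016.

[6] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[7] G. Dobson. Worst-case analysis of greedy heuristics for integer programming with non-negative data. *Mathematics of Operations Research*, 7(4):515–531, 1982.

[8] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50(6):795–824, 2003.

[9] S. G. Kolliopoulos and N. E. Young. Tight approximation results for general covering integer programs. In *Proc. 42nd FOCS*, pages 522–528, 2001.

[10] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71(4):495–505, 2005.

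[11] C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 2013. arXiv:0807.0644.

[12] S. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20:257–301, 1995.

[13] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proc. 29th STOC*, pages 475–484, 1997.

[14] A. Srinivasan. An extension of the Lovász Local Lemma and its applications to integer programming. In *Proc. 7th SODA*, pages 6–15, 1996.

[15] N. E. Young. Randomized rounding without solving the linear program. In *Proc. 6th SODA*, pages 170–178, 1995.
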